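\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled,noline,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sy}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mlt}{mlt}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Computing the Maximum Likelihood Threshold\\
of a Gaussian Graphical Model to Within One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

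\begin{abstract}
The maximum likelihood threshold of a graph is the number of samples needed for
the Gaussian maximum likelihood estimator (MLE) with that inverse covariance
pattern to exist almost surely. It also governs when a partially penalized
log-determinant program has a solution. The problem of determining it goes back
to Dempster (1972). The known general bounds can be far apart, and the known
general algorithm is real quantifier elimination. We give a randomized algorithm
that determines the threshold of \emph{every} graph to within one sample, using
polynomially many operations of linear algebra in exact real arithmetic. It rests
on a structure theorem. The derivative of the kernel of a generic stress matrix
defines a module, and the simple quotients of this module at a single random data
set account for the obstructions to the MLE at almost all data sets with one more
sample.
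\end{abstract}

\section{Introduction}

Gaussian graphical models are routinely fitted with fewer samples than variables.
The sample covariance matrix is then singular, and the log-determinant program
that defines the estimator may have no solution. Hsieh, Sustik, Dhillon and
Ravikumar~\cite{quic} begin the convergence analysis of their Newton method by
proving that a solution exists when every off-diagonal entry is penalized. If the
entries along the edges of a graph $G$ are left unpenalized, as in covariance
selection, existence depends on $G$ and on the sample size $n$. The least $n$ for
which a solution exists almost surely is the \emph{maximum likelihood threshold}
$\mlt(G)$.

The threshold has been studied since the work of Dempster~\cite{dempster}, and
the complexity of computing it is listed as open in~\cite{bdgnst}. It cannot be
read off from simulations, because the data sets on which the estimator fails may
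form an open set of very small probability. Nor does it reduce in an obvious way
to a rank computation. Failure is witnessed by a \emph{positive semidefinite}
matrix in a linear space that depends on the data, and ignoring the sign
condition can square the answer~\cite{bs}. So we ask: \textit{is there an
efficient procedure that tells us, for an arbitrary graph, how many samples the
Gaussian MLE needs?}

We answer this question up to a single sample. Given any graph $G$, our algorithm
returns an integer $\hat n$ such that, with probability one,
\[
  \hat n\;\le\;\mlt(G)\;\le\;\hat n+1 .
\]
The method has three ingredients. First, we place the problem in a larger class,
in which graphs are equipped with matrix algebras, and show that within this
class the sign condition can be met whenever a generic stress has the largest
conceivable rank. Second, when the rank is smaller, we differentiate the kernel
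and prove that every semidefinite stress splits along the simple quotients of the
resulting module. Third, we prove that the pieces which survive one more sample
come from finitely many linear spaces that do not depend on the data. These
spaces can therefore be found at a random data set, where there may be no
semidefinite stress at all, and they define a strictly smaller problem of the
same class.

The result has two limitations. It does not choose between $\hat n$ and
$\hat n+1$. Also, its cost is counted in exact real arithmetic with root
extraction (Section~\ref{sec:cost}), and we do not bound the bit complexity.

Section~\ref{sec:background} sets up the problem and reviews earlier work.
Section~\ref{sec:method} develops the method, and Section~\ref{sec:analysis}
proves its accuracy and bounds its cost. Section~\ref{sec:examples} runs it on
two families of graphs on which earlier bounds fail.

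{\sc Notation.} Vector spaces are real and finite dimensional. For maps between
Euclidean spaces, $A^T$ is the adjoint and $\ip AB=\tr(A^TB)$. A
\emph{$*$-algebra} on $U$ is a subalgebra $\D\subseteq\End(U)$ that contains the
identity and is closed under adjoints. Its commutant is $\D^c$. Since
$\D^{cc}=\D$, the orthogonal projection onto a $\D^c$-invariant subspace lies in
$\D$. A property is \emph{generic} if it holds on a nonempty Zariski open set. We
use three standard facts~\cite{bcr}. A semialgebraic set that is not null has an
interior point. A semialgebraic map is smooth outside a closed null set. A
polynomial map whose differential is onto at one point has this property
generically, and so does not send a set of positive measure to a null set.

\section{Background and Related Work}\label{sec:background}

Let the columns of $X\in\R^{p\times n}$ be independent samples from a
nondegenerate centered Gaussian distribution, and let $S=XX^T/n$. For symmetric
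weights $\lambda_{ab}\in[0,\infty]$, consider
\begin{equation}\label{eq:program}
  \min_{\Theta\succ0}\Big\{-\log\det\Theta+\tr(S\Theta)
  +\sum_{a,b}\lambda_{ab}|\Theta_{ab}|\Big\}.
\end{equation}
Finite weights give the program of~\cite{quic}. Infinite weights on the non-edges
of a graph $G$, with zero weights elsewhere, give the MLE of its graphical model.

Program~\eqref{eq:program} has no minimizer exactly when there is a matrix $W$
with
\begin{equation}\label{eq:witness}
  W\succeq0,\qquad W\ne0,\qquad WX=0,\qquad
  W_{ab}=0\ \text{ whenever }\lambda_{ab}>0 .
\end{equation}
Indeed, for such a $W$ the objective tends to $-\infty$ along $I+tW$. If there is
none, compactness shows that the last two terms of~\eqref{eq:program} sum to at
least $c\tr\Theta$ for some $c>0$, so the level sets are compact. Hence the
sample size required by~\eqref{eq:program} is $\mlt(G)$, where $G$ has vertices
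$\{a:\lambda_{aa}=0\}$ and its edges are the unpenalized pairs. From now on $G$
is a graph on $\{1,\dots,p\}$. We have $n<\mlt(G)$ if and only
if~\eqref{eq:witness} is solvable for a nonempty open set of $X$.

Buhl~\cite{buhl} showed that $\mlt(G)$ lies between the clique number and the
treewidth plus one. Uhler~\cite{uhler} bounded it above by the generic completion
rank, which amounts to dropping $W\succeq0$ from~\eqref{eq:witness}. Gross and
Sullivant~\cite{gs} expressed that bound through rigidity theory. Blekherman and
Sinn~\cite{bs} showed that it equals $m$ for $K_{m,m}$ with $m>2$, whereas the
threshold is about $2\sqrt m$. Bernstein et al.~\cite{bdgnst} proved that
$\mlt(G)\ge d+2$ if $G$ has a subgraph on at least $d+2$ vertices that is
globally rigid in $\R^d$. They observed that cylindrical decomposition computes
$\mlt(G)$, but not efficiently. Their lower bound can be off by a factor close to
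two (Section~\ref{sec:examples}). See~\cite{survey} for a recent survey
and~\cite{hks} for computations on colored models.

Several of our tools have precedents. Differentiating a generic stress is due to
Connelly~\cite{connelly}. Lemma~\ref{lem:pair} is a form of the linearity of
contact loci used by Gortler, Healy and Thurston~\cite{ght}.
Proposition~\ref{prop:accept} uses the sequential construction of Lov\'asz, Saks
and Schrijver~\cite{lss}, and for graphs it follows from the theorem of Connelly,
Gortler and Theran~\cite{cgt}. The iteration is in the spirit of facial
reduction~\cite{bw}, carried out for almost all data sets at once. The positivity
argument in Lemma~\ref{lem:positive}(c) resembles arguments about stationary
states of quantum dynamical semigroups~\cite{frigerio}.

\section{Kernel Refinement Method}\label{sec:method}

We first describe a class of problems that is closed under our reduction step.

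\begin{definition}
A \emph{system} $\Sy$ consists of
\begin{itemize}
\item a Euclidean space $U$ and a $*$-algebra $\D$ on it, with $\D x=U$ for
generic $x\in U$;
\item mutually orthogonal projections $\pi_1,\dots,\pi_p\in\D$ whose sum is the
identity;
\item a symmetric $\Gamma\in\D$ whose blocks $\Gamma_{ab}=\pi_a\Gamma\pi_b$
satisfy $\Gamma_{aa}=0$.
\end{itemize}
Put $\E=\{W\in\D:\ W=W^T,\ \ip{\Gamma_{ab}}{W}=0\text{ for all }a,b\}$. A
\emph{stress} at $x$ is an element of $\cL(x)=\{W\in\E:Wx=0\}$. The \emph{size}
of the system is $s(\Sy)=\dim\D-\dim U\ge0$.
\end{definition}

\begin{definition}
A system is \emph{obstructed} if a set of $x$ of positive measure has a nonzero
stress $W\succeq0$. Call $f\in\D^c$ \emph{full} if $Wf\neq0$ for all nonzero
$W\in\D$. The system is \emph{strongly obstructed} if, for some full $f$, a set
of $(x,u)\in U\times U$ of positive measure has a nonzero $W\in\E$ with
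$W\succeq0$ and $Wx=Wfu=0$.
\end{definition}

For $1\le n<p$, let $\Sy(G,n)$ be the following system. The space is
$U=\R^{p\times n}$, and $\D$ consists of the $p\times p$ matrices acting on the
left. The projection $\pi_a$ keeps row $a$, and $\Gamma$ is the adjacency matrix
of the complement of $G$. The projection that keeps the first column is full.
Therefore
\begin{equation}\label{eq:start}
\begin{aligned}
  \Sy(G,n)\text{ obstructed}&\iff\mlt(G)\ge n+1,\\
  \Sy(G,n)\text{ strongly obstructed}&\impliedby\mlt(G)\ge n+2 .
\end{aligned}
\end{equation}

The kernel of every stress at $x$ contains $\D^cx$. Algorithm~\ref{alg:test}
accepts if a random stress has no further kernel. Otherwise it replaces the
system by a smaller one.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Kernel refinement test\label{alg:test}}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A graph $G$ on $p$ vertices and a sample size $1\le n<p$.}
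\Output{Accept if $\mlt(G)\ge n+2$; reject if $\mlt(G)\le n$.}
$\Sy\leftarrow\Sy(G,n)$.\;
\For{$t=0,1,\dots$}{
  Draw a Gaussian $x_0\in U$. If $\cL(x_0)=0$, reject.\;
  Draw a random stress at $x_0$, with kernel $K$ (Section~\ref{sec:kernel}).
  If $K=\D^cx_0$, accept.\;
  Make $U/K$ a module by differentiating the kernel
  (Section~\ref{sec:modules}).\;
  Find its simple quotients that are blocks (Section~\ref{sec:blocks}). If there
  are none, reject.\;
  Replace $\Sy$ by the system $\Sy'$ built from the blocks
  (Section~\ref{sec:refine}).\;
}
\end{algorithm}

We will prove that each round has the following three properties with probability
one.
\begin{enumerate}
\item[P1.] If the round accepts, then $\Sy$ is obstructed.
\item[P2.] If $\Sy$ is strongly obstructed and the round does not accept, then
there is a block and $\Sy'$ is strongly obstructed.
\item[P3.] If $\Sy'$ is obstructed, then so is $\Sy$. Moreover $s(\Sy')<s(\Sy)$.
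\end{enumerate}

\subsection{The Kernel of a Generic Stress}\label{sec:kernel}

Let $h=\min_x\dim\cL(x)$. If $h=0$ the system is not obstructed, so assume
$h\ge1$. Over the Zariski open set where $\dim\cL(x)=h$, the stresses form a
vector bundle. Let $\rho$ be the largest rank of a stress in this bundle. Fix a
basis of $\E$, and select $h$ of its coordinates that are coordinates on $\cL(x)$
for generic $x$. Draw a Gaussian $\theta\in\R^h$, and let $\Omega(x)$ be the
stress whose selected coordinates equal $\theta$. For almost every $\theta$, this
is a rational function of $x$ that generically has rank $\rho$. We fix such a
$\theta$ and put
\[
  K(x)=\ker\Omega(x).
\]
The algorithm uses $\Omega(x_0)$. There are finitely many possible selections of
coordinates, and $x_0$ is independent of $\theta$. So $x_0$ almost surely has
every generic property required below.

\begin{proposition}[corresponds to Property P1]\label{prop:accept}
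If $h\ge1$ and $K(x_0)=\D^cx_0$ at a generic $x_0$, then $\Sy$ is obstructed.
\end{proposition}

\begin{proof}
Let $e\in\D$ be the projection onto $(\D^cx_0)^\perp$, which is nonzero. For
$v\in e\D$ write $v_a=v\pi_a$. If $q\in e\D e$ is symmetric, then $v^Tqv\in\E$
exactly when
\begin{equation}\label{eq:orth}
  \ip{v_b\Gamma_{ba}}{qv_a}=0\qquad\text{for all }a\ne b .
\end{equation}
The equations for $(a,b)$ and $(b,a)$ coincide. For $g\in\D$ near the identity,
$\Omega(g^{-1}x_0)$ has kernel $g^{-1}\D^cx_0$. It therefore equals $v^Tqv$ with
$v=eg$ and with $q$ invertible in $e\D e$. So all $v$ in a nonempty open set
$O\subseteq e\D$ satisfy~\eqref{eq:orth} with some invertible $q$.

Put $T_{ba}=e\D\Gamma_{ba}\subseteq e\D\pi_a$. We claim that for almost every
$v\in O$ and every $a$, the vectors $v_b\Gamma_{ba}$ with $T_{ba}\ne0$ are
linearly independent. The $v_b$ vary independently, and $v_b\Gamma_{ba}$ ranges
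over $T_{ba}$. So, outside a null set, $v_b\Gamma_{ba}$ lies in the span of the
others only if all of $T_{ba}$ does. In that case~\eqref{eq:orth} gives
$qv_a\perp T_{ba}$. Since $qT_{ba}=T_{ba}$, we get $v_a\perp T_{ba}$, which holds
only on a null set. This proves the claim.

Now take any symmetric $q\in e\D e$ and any $w\in e\D$, and define
$v_1,\dots,v_p$ in turn. Project $w\pi_a$ orthogonally to the vectors
$qv_b\Gamma_{ba}$ with $b<a$ and $T_{ba}\neq0$. Let $v_a$ be this projection
multiplied by the Gram determinant of those vectors. By Cramer's rule
$(q,w)\mapsto v$ is a polynomial map, and~\eqref{eq:orth} always holds. By the
claim, its image contains almost all of $O$. By Sard's theorem its differential
is onto at some point, hence generically, hence at some point where $q$ is
positive definite on $eU$.

Thus a nonempty open set of $v$ satisfies~\eqref{eq:orth} with such a $q$. For
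the invertible $g\in\D$ with $eg$ in this set, $g^Tqg$ is a nonzero positive
semidefinite stress at $g^{-1}x_0$. These points form a nonempty open set,
because $\D x_0=U$.
\end{proof}

When the kernel is larger, it satisfies a quadratic identity.

\begin{lemma}\label{lem:pair}
For generic $x$ and every $z\in K(x)$, there is $y\in K(x)$ such that
\begin{equation}\label{eq:pair}
  z^TWz=x^TWy\qquad\text{for all }W\in\E .
\end{equation}
\end{lemma}

\begin{proof}
By linear duality, it suffices to show that $z^TWz=0$ whenever $W\in\E$ and
$Wx\perp K(x)$. For such a $W$ there is $u$ with $Wx+\Omega(x)u=0$. The solutions
$(u,W)$ of this equation form a space of dimension at most $\dim U+h$. It
contains the tangent space of the stress bundle at $(x,\Omega(x))$, and so equals
it. Hence $W$ is the derivative at $0$ of a curve of stresses $\Omega_t$ in the
bundle, with $\Omega_0=\Omega(x)$. Their rank is constantly $\rho$ near $t=0$, so
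$z$ extends to a smooth curve $z_t\in\ker\Omega_t$. Differentiating
$z^T\Omega_tz_t=0$ gives $z^TWz=0$.
\end{proof}

We call $(z,y)\in K(x)^2$ a \emph{pair at $x$} if it satisfies~\eqref{eq:pair}.
For each pair there are unique coefficients $\sigma_{ab}$ such that
\[
  z^TWz-x^TWy=\sum_{a<b,\ \Gamma_{ab}\ne0}\sigma_{ab}\ip{\Gamma_{ab}}W
  \qquad\text{for all symmetric }W\in\D .
\]
Let $H$ be the set of indices $ab$ such that $\sigma_{ab}\neq0$ for some pair at
$x$. The pairs can be parametrized rationally in $x$, so $H$ is the same for all
generic $x$. Define the fixed space
\[
  \E^*=\{W\in\D:\ W=W^T,\ \ip{\Gamma_{ab}}W=0\text{ for }ab\in H\}\supseteq\E .
\]
For $D=\sum_ad_a\pi_a$ with $d_a\in\R$, replacing $W$ by $DWD$ multiplies the
term $ab$ by $d_ad_b$. So, for generic $x$ and symmetric $W\in\D$,
\begin{equation}\label{eq:star}
  W\in\E^*\iff z^TDWDz=x^TDWDy\ \text{ for all such $D$ and all pairs $(z,y)$
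  at $x$}.
\end{equation}

Fix a nonempty Zariski open set $\U\subseteq U$ on which the generic statements
above hold and on which $\{W\in\E^*:WK(x)=0\}$ has constant dimension. We will
study the cone
\[
  \cP(x)=\{W\in\E^*:\ W\succeq0,\ Wx=0\},
\]
which contains all positive semidefinite stresses. By Lemma~\ref{lem:pair}
and~\eqref{eq:star},
\begin{equation}\label{eq:kill}
  WK(x)=0\qquad\text{for all }x\in\U\text{ and }W\in\cP(x).
\end{equation}

\subsection{Splitting Semidefinite Stresses}\label{sec:modules}

Let $x\in\U$. A \emph{module at $x$} is a vector space $E$ with a linear map
$M_E:K(x)\to\End(E)$. Equivalently, it is a module over the tensor algebra of
$K(x)$, so submodules, homomorphisms and simplicity have their usual meanings.

The basic example is $U/K(x)$. Extend $z\in K(x)$ to a smooth section $z(\cdot)$
of $K(\cdot)$, and set
\[
  M(z)u=\frac{d}{dt}\Big|_{t=0}z(x+tu)\pmod{K(x)} .
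\]
The result does not depend on the section. If $u\in K(x)$, then $\Omega(x)$ is a
stress at $x+tu$, so $K(x+tu)=K(x)$ for small $t$. Hence $M(z)$ is well defined
on $U/K(x)$. For $g\in\D^c$, the section $x\mapsto gx$ shows that $M(gx)$ is the
map induced by $g$.

\begin{definition}
A module $E$ at $x$ with an inner product is \emph{positive} if
$g\mapsto g_E:=M_E(gx)$ is a unital $*$-representation of $\D^c$, and
\begin{equation}\label{eq:positive}
  \|M_E(z)\xi\|^2=\ip{\xi}{M_E(y)\xi}\qquad
  \text{for all $\xi\in E$ and all pairs $(z,y)$ at $x$}.
\end{equation}
\end{definition}

For any Euclidean space $E$ carrying a $*$-representation of $\D^c$, let $\cH(E)$
be the space of linear maps $B:U\to E$ with $Bg=g_EB$ for all $g\in\D^c$. If
$B,B'\in\cH(E)$, then $B^TB'\in\D$. Call a subspace $C\subseteq\cH(E)$
\emph{admissible} if $B\pi_a\in C$ and $B^TB\in\E^*$ for all $B\in C$ and all
$a$. This notion does not involve $x$. For a positive module $E$ at $x$, define
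\[
  C_x(E)=\{B\in\cH(E):\ B\pi_az=M_E(z)B\pi_ax\ \text{ for all $a$ and all }
  z\in K(x)\}.
\]

\begin{lemma}\label{lem:positive}
Let $E$ be a positive module at $x\in\U$, and let $C=C_x(E)$.
\begin{enumerate}
\item[(a)] $C$ is admissible.
\item[(b)] If $E$ is simple, every symmetric bilinear form
satisfying~\eqref{eq:positive} is a multiple of the inner product. For every
endomorphism $k$ of $E$, the map $k^Tk$ is scalar and $k^T$ is an endomorphism.
\item[(c)] Let $Q$ project onto the orthogonal complement of a submodule. Then
for all $B\in C$ and $z\in K(x)$ we have $(1-Q)M_E(z)QBx=0$ and $B^TQB\in\E^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Clearly $C\pi_a\subseteq C$. Apply~\eqref{eq:positive} to $\xi=BDx$ and
use~\eqref{eq:star}.

(b) Subtract a multiple of the inner product to make the form positive
semidefinite and singular. By~\eqref{eq:positive} and Lemma~\ref{lem:pair}, its
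null space is a submodule, so the form is zero. Applied to
$\ip{k\,\cdot}{k\,\cdot}$, this shows that $k^Tk$ is scalar. If $k\ne0$, then
$k^T$ is a multiple of $k^{-1}$.

(c) The submodule is invariant under the $*$-representation, so $Q$ commutes with
it and $B^TQB\in\D$. We also have $QM_E(\cdot)=QM_E(\cdot)Q$. Fix a pair $(z,y)$.
Applying~\eqref{eq:positive} to $Q\xi$ gives
\[
  \ip{\xi}{QM_E(y)\xi}-\|QM_E(z)\xi\|^2=\|(1-Q)M_E(z)Q\xi\|^2 .
\]
For $\xi=Bx$ with $B\in C$, this reads
\begin{equation}\label{eq:defect}
  x^T(B^TQB)y-z^T(B^TQB)z=\|(1-Q)M_E(z)QBx\|^2 .
\end{equation}
If $B=B\pi_a$, then $B^TQB$ lies in $\pi_a\D\pi_a$. It then lies in $\E$, because
$\Gamma_{aa}=0$, and the left side of~\eqref{eq:defect} vanishes. Such $B$ span
$C$, and the vector on the right is linear in $B$. So both sides vanish for all
$B\in C$. Applying this to $BD$ and using~\eqref{eq:star} gives $B^TQB\in\E^*$.
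\end{proof}

The next two lemmas produce positive modules from semidefinite matrices and from
admissible spaces.

\begin{lemma}\label{lem:stress}
Let $x\in\U$ and $0\neq W\in\cP(x)$. Write $W=B^TB$ with $B:U\to E$ onto. There
is a unique module structure on $E$ for which $B$ induces a homomorphism from
$U/K(x)$. This module is positive, and $C_x(E)$ is the largest admissible space
containing $B$. If $W$ spans an extreme ray of $\cP(x)$, then $E$ is simple.
\end{lemma}

\begin{proof}
Fix a pair $(z,y)$ at $x$ and a vector $u$, and put $x_t=x+tu$.
By~\eqref{eq:kill} and the choice of $\U$, the matrix $W$ extends to a smooth
curve $W_t\in\E^*$ with $W_tK(x_t)=0$. Extend $z,y$ to smooth curves
$z_t,y_t\in K(x_t)$. By~\eqref{eq:star},
\[
  (z-z_t)^TW_t(z-z_t)=z^TW_tz=x^TW_ty=(x-x_t)^TW_t(y-y_t).
\]
The terms of order $t^2$ give $\|BM(z)u\|^2=\ip{Bu}{BM(y)u}$. So $\ker B/K(x)$ is
a submodule, and the quotient $E$ satisfies~\eqref{eq:positive}. The action of
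$\D^c$ on $E$ is a $*$-representation because $W$ commutes with $\D^c$.

Let $C$ be an admissible space containing $B$, and let $B'\in C$. Since $B$ is
onto, there is a smooth curve $x(t)$ with $x(0)=x$ and $(B+tB')x(t)=0$.
By~\eqref{eq:kill}, the map $B+tB'$ vanishes on $K(x(t))$. Differentiating at
$t=0$ gives
\[
  B'x+B\dot x=0,\qquad B'z+BM(z)\dot x=0\quad(z\in K(x)).
\]
Hence $B'z=M_E(z)B'x$. The same holds for each $B'\pi_a$, so $C\subseteq C_x(E)$.
The span of the maps $B\pi_a$ is admissible, so $B\in C_x(E)$. Together with
Lemma~\ref{lem:positive}(a), this proves the statement about $C_x(E)$.

Finally, let $Q$ be as in Lemma~\ref{lem:positive}(c). Both $B^TQB$ and $W-B^TQB$
lie in $\cP(x)$. If $W$ is extreme, then $Q$ must be $0$ or $1$.
\end{proof}

\begin{lemma}\label{lem:admissible}
Let $C\subseteq\cH(E)$ be admissible, and let $x\in\U$ satisfy $Cx=E$. The rule
$M_E(z)Bx=Bz$, for $B\in C$, makes $E$ a positive module at $x$ with
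$C\subseteq C_x(E)$. Every $B\in C$ with $Bx=0$ induces a homomorphism
$U/K(x)\to E$.
\end{lemma}

\begin{proof}
The rule is consistent by~\eqref{eq:kill}, and it gives $M_E(gx)=g_E$.
Identity~\eqref{eq:positive} for $\xi=Bx$ follows from $B^TB\in\E^*$. Now let
$Bx=0$ and $u\in U$. Since $Cx=E$, the map $B$ extends to a smooth curve
$B_t\in C$ with $B_t(x+tu)=0$. By~\eqref{eq:kill}, $B_t$ vanishes on $K(x+tu)$.
Differentiating gives $BM(z)u=-\dot Bz=-M_E(z)\dot Bx=M_E(z)Bu$.
\end{proof}

\subsection{Identifying Which Modules to Keep}\label{sec:blocks}

\begin{definition}
A \emph{block at $x$} is a simple positive module $E$ at $x$ such that
$C_x(E)x=E$ and $\dim C_x(E)>\dim E$. Its \emph{pattern} is the pair
$(E,C_x(E))$, where $E$ is regarded only as a Euclidean space with an action of
$\D^c$. Patterns related by an isometry are identified.
\end{definition}

The modules change with $x$. We now show that their patterns do not.

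\begin{lemma}\label{lem:patterns}
Only finitely many patterns $(E_1,C_1),\dots,(E_r,C_r)$ occur as $x$ ranges over
$\U$. At a generic $x_0$, each of them is the pattern of exactly one isomorphism
class of blocks.
\end{lemma}

\begin{proof}
Let $E$ be a block at $x$ and let $C=C_x(E)$. There is a nonzero $B\in C$ with
$Bx=0$. By Lemma~\ref{lem:admissible} it is a homomorphism, so it is onto and $E$
is a quotient of $U/K(x)$. By Lemma~\ref{lem:stress}, no admissible space
properly contains $C$.

A generic $x_0\in\U$ satisfies $Cx_0=E$. Lemma~\ref{lem:admissible} then makes
$E$ a positive module at $x_0$, and $C_{x_0}(E)=C$ by maximality. We claim that
this module is simple. Let $Q$ project onto the orthogonal complement of a
submodule. Since $Cx_0=E$, Lemma~\ref{lem:positive}(c) shows that $Q$ is an
endomorphism at $x_0$. Hence $QC\subseteq C$. Returning to $x$, we get
\[
  M_E(z)QB'x=QB'z=QM_E(z)B'x\qquad(B'\in C,\ z\in K(x)).
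\]
So $Q$ is an endomorphism of the simple module at $x$, and is $0$ or $1$. Thus
$(E,C)$ is the pattern of a block at $x_0$.

By Lemma~\ref{lem:positive}(b), isomorphic blocks have the same pattern.
Conversely, the pattern determines the module at $x_0$. Any finite collection of
distinct patterns therefore gives pairwise non-isomorphic simple quotients of
$U/K(x_0)$ at a generic $x_0$. So there are at most $\dim U$ patterns.
\end{proof}

The following structure theorem is the only place where the extra sample is
needed.

\begin{theorem}\label{thm:structure}
Let $f\in\D^c$ be full. For almost every $(x,u)\in U\times U$, every
$W\in\cP(x)$ with $Wfu=0$ is a sum of matrices $B^TB$ with
$B\in C_1\cup\dots\cup C_r$.
\end{theorem}

\begin{proof}
For $x\in\U$, let $N(x)$ be the common kernel of the elements of $\cP(x)$, and
put $V(x)=U/N(x)$. Every element of $\cP(x)$ is a sum of extreme elements, so
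$N(x)$ is the intersection of the kernels of finitely many of them. By
Lemma~\ref{lem:stress}, $V(x)$ is a module that embeds in a direct sum of simple
modules. It is therefore semisimple. The same lemma gives
\begin{equation}\label{eq:eigen}
  M(z)\pi_ax=\pi_az\quad\text{in }V(x),\qquad\text{for all $a$ and }z\in K(x).
\end{equation}
The space $N(x)$ and the algebra of endomorphisms of $V(x)$ depend
semialgebraically on $x$. Outside a closed null set, both form smooth bundles.
Fix $x\in\U$ outside that set.

Call an extreme ray of $\cP(x)$ \emph{isolated} if no other extreme ray gives an
isomorphic module. There are finitely many isolated rays, because $V(x)$ has
finitely many simple quotients up to isomorphism. Since $f$ is full, for almost
every $u$ none of them annihilates $fu$. If $W\in\cP(x)$ and $Wfu=0$, then all
extreme summands of $W$ annihilate $fu$. So it suffices to prove that the module
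of an extreme ray that is not isolated is a block.

Let $B_1^TB_1$ and $B_2^TB_2$ span distinct extreme rays with isomorphic modules.
By Lemma~\ref{lem:positive}(b), we may take $B_1$ and $B_2$ to be homomorphisms
from $V(x)$ onto the same simple positive module $E$. Put $C=C_x(E)$. If $B_2$
vanished on $\ker B_1$, we would have $B_2=kB_1$ for an endomorphism $k$. The
rays would then coincide, as $k^Tk$ is scalar. Hence, by simplicity,
\begin{equation}\label{eq:onto}
  B_2(\ker B_1)=E .
\end{equation}
By semisimplicity, $B_2=B_1\phi$ for an endomorphism $\phi$ of $V(x)$.

Let $w\in U$ satisfy $B_1w=0$, and put $x_t=x+tw$. Then $B_1^TB_1\in\cP(x_t)$, so
for small $t$ Lemma~\ref{lem:stress} makes $E$ a positive module at $x_t$.
Moreover $C_{x_t}(E)=C$, because both are the largest admissible space containing
$B_1$. Extend $\phi$ to a smooth curve of endomorphisms $\phi_t$ of $V(x_t)$, and
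regard the homomorphism $B_1\phi_t$ as a map $U\to E$. It annihilates $x_t$, and
by~\eqref{eq:eigen} at $x_t$ it lies in $C_{x_t}(E)=C$. Differentiating
$B_1\phi_tx_t=0$ gives $B_2w\in Cx$. By~\eqref{eq:onto}, $Cx=E$. Since $B_1\in C$
and $B_1x=0$, we also have $\dim C>\dim E$. So $E$ is a block.
\end{proof}

\subsection{The Refined System}\label{sec:refine}

Suppose that $K(x_0)\ne\D^cx_0$ and $r\ge1$, and regard $E_1,\dots,E_r$ as blocks
at the generic point $x_0$. Let $\F_j$ be the algebra of endomorphisms of $E_j$.
It is a division algebra by Schur's lemma, and it is closed under adjoints by
Lemma~\ref{lem:positive}(b). Each summand of $C_j=\bigoplus_aC_j\pi_a$ is a left
$\F_j$-space. Choose an $\F_j$-basis $B_{j1},\dots,B_{jc_j}$ of $C_j$ adapted to
this decomposition, and define
\[
  U'=\bigoplus_jE_j^{c_j},\qquad
  \D'=\bigoplus_j\F_j^{\,c_j\times c_j},\qquad
  \iota:U\to U',\quad\iota u=(B_{ji}u)_{j,i}.
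\]
Let $\pi'_a$ keep the coordinates with $B_{ji}\in C_j\pi_a$, and let $\Gamma'$ be
the orthogonal projection of $\iota\Gamma\iota^T$ onto $\D'$.

We have $\iota\pi_a=\pi_a'\iota$ and $\iota^T\D'\iota\subseteq\D$. Hence
$\ip{\Gamma'_{ab}}{W'}=\ip{\Gamma_{ab}}{\iota^TW'\iota}$ for $W'\in\D'$, and in
particular $\Gamma'_{aa}=0$. Also $\D'\iota x_0=U'$, because $C_jx_0=E_j$. So
these data form a system $\Sy'$, and for symmetric $W'\in\D'$,
\begin{equation}\label{eq:pullback}
  W'\in\E'\iff\iota^TW'\iota\in\E .
\end{equation}

\begin{lemma}\label{lem:transversal}
We have $\iota U+(\D')^c\iota x_0=U'$. Moreover $s(\Sy')<s(\Sy)$ and
$\dim\D'\le s(\Sy')^2$.
\end{lemma}

\begin{proof}
Let $P_j=\{B\in C_j:Bx_0=0\}$, and let $\mu_j\ge1$ be its dimension over $\F_j$.
Stack $\F_j$-bases of the spaces $P_j$ into one map
$\mathbf B:U\to\bigoplus_jE_j^{\mu_j}$. By Lemma~\ref{lem:admissible}, it induces
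a homomorphism from $U/K(x_0)$. If it were not onto, a nonzero homomorphism from
its semisimple target to some $E_j$ would vanish on its image. The $E_j$ are
pairwise non-isomorphic, so this would be an $\F_j$-linear relation in the basis
of $P_j$. Hence $\mathbf B$ is onto.

Identify $U'$ with $\bigoplus_j\Hom_{\F_j}(C_j,E_j)$, so that $\iota u$ is
evaluation at $u$. Since $\mathbf B$ is onto, every element of $U'$ agrees with
some $\iota u$ on all the $P_j$. The difference factors through $B\mapsto Bx_0$
by $\F_j$-linear maps $E_j\to E_j$. It therefore lies in $(\D')^c\iota x_0$.

Next,
\[
  s(\Sy')=\sum_jc_j(\dim C_j-\dim E_j)=\sum_j\mu_j\dim C_j .
\]
This implies $\dim\D'=\sum_jc_j\dim C_j\le s(\Sy')^2$. Let $e$ and $e_K$ project
onto $(\D^cx_0)^\perp$ and $K(x_0)^\perp$. The map
$\mathbf B'\mapsto\mathbf B^T\mathbf B'$ embeds $\bigoplus_jC_j^{\mu_j}$ in
$e_K\D$, which is a proper subspace of $e\D$. Finally, $\D e$ is the kernel of
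the surjection $W\mapsto Wx_0$ from $\D$ to $U$. So
$\dim e\D=\dim\D e=s(\Sy)$.
\end{proof}

\begin{proposition}[corresponds to Property P2]\label{prop:complete}
If $\Sy$ is strongly obstructed and $K(x_0)\neq\D^cx_0$, then $r\ge1$ and $\Sy'$
is strongly obstructed.
\end{proposition}

\begin{proof}
Let $f$ witness that $\Sy$ is strongly obstructed. By
Theorem~\ref{thm:structure}, a set of $(x,u)$ of positive measure has a nonzero
$W=\sum B^TB\in\E$ with $Wx=Wfu=0$, where each $B$ lies in some $C_j$. In
particular $r\ge1$.

Let $f'\in(\D')^c$ act as $f_{E_j}$ on each copy of $E_j$, so that
$\iota f=f'\iota$. For a nonzero $B\in C_j$ we have $B^Tf_{E_j}B=B^TBf\ne0$.
Hence each $f_{E_j}$ is nonzero. Nonzero elements of $\F_j$ are invertible, so
$f'$ is full.

Each $B\in C_j$ equals $\beta\iota$ for a row $\beta$ with entries in $\F_j$. Put
$W'=\sum\beta^T\beta\in\D'$. Then $W'\succeq0$ and $\iota^TW'\iota=W$.
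By~\eqref{eq:pullback}, $W'$ is a nonzero element of $\E'$. It annihilates
$\iota x$ and $f'\iota u$. It therefore annihilates $x'$ and $f'u'$ for all
\[
  (x',u')=(g\iota x,\ \iota u+g'\iota x),\qquad g,g'\in(\D')^c .
\]
By Lemma~\ref{lem:transversal}, this polynomial map of $(x,u,g,g')$ has
surjective differential at $(x_0,0,1,0)$. So the points $(x',u')$ obtained in
this way do not form a null set.
\end{proof}

\begin{proposition}[corresponds to Property P3]\label{prop:sound}
If $\Sy'$ is obstructed, then $\Sy$ is obstructed.
\end{proposition}

\begin{proof}
For $x'\in U'$, consider the linear map $(g,x)\mapsto gx'-\iota x$ from
$(\D')^c\times U$ to $U'$. By Lemma~\ref{lem:transversal} it is onto at
$x'=\iota x_0$, and hence on a Zariski open set. On that set, the orthogonal
projection of $(1,x_0)$ onto its kernel is a rational function of $x'$, which
equals $(1,x_0)$ at $\iota x_0$. Its first component is therefore generically
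invertible. So a generic $x'$ has the form $g^{-1}\iota x$ with $g\in(\D')^c$.

Let $O'\subseteq U'$ be a nonempty open set of points that have a nonzero
positive semidefinite stress. By the above, there is an invertible $g\in(\D')^c$
for which the open set $O=\{x:g^{-1}\iota x\in O'\}$ is nonempty. For $x\in O$,
let $W'$ be such a stress at $g^{-1}\iota x$. Then $W'\iota x=0$, so
$\iota^TW'\iota$ is a positive semidefinite stress at $x$. If it were zero, $W'$
would vanish on $\iota U+(\D')^c\iota x$. By Lemma~\ref{lem:transversal}, this
space is all of $U'$ for generic $x$. So the stress is nonzero for almost every
$x\in O$.
\end{proof}

\section{Analysis of the Algorithm}\label{sec:analysis}

\subsection{Accuracy Guarantee}

Run Algorithm~\ref{alg:test} for $n=1,\dots,p-1$. Let $\hat n$ be one more than
the largest accepted $n$, and let $\hat n=1$ if no $n$ is accepted.

\begin{theorem}\label{thm:main}
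For every graph $G$, with probability one, each run stops within $p^2$ rounds and
\[
  \hat n\le\mlt(G)\le\hat n+1 .
\]
Thus program~\eqref{eq:program} almost surely has a solution with $\hat n+1$
samples, and with positive probability has none with fewer than $\hat n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:patterns}, each round almost surely finds all the patterns. The
initial size is $p(p-n)<p^2$, and it decreases in every round by
Lemma~\ref{lem:transversal}. This bounds the number of rounds.

Suppose the run at $n$ accepts. Its last system is obstructed by
Proposition~\ref{prop:accept}. Applying Proposition~\ref{prop:sound} repeatedly
shows that $\Sy(G,n)$ is obstructed. By~\eqref{eq:start}, $\mlt(G)\ge n+1$. This
proves the lower bound.

The upper bound is trivial if $\mlt(G)\le2$. Otherwise put $n=\mlt(G)-2$.
By~\eqref{eq:start} and Proposition~\ref{prop:complete}, every system in this run
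is strongly obstructed. Such a system has $h\ge1$, and it is either accepted or
has a block. So the run never rejects. It must accept, and
$\hat n\ge\mlt(G)-1$.
\end{proof}

\subsection{Computational Cost}\label{sec:cost}

We count operations on exact real numbers. An operation is a field operation, a
comparison, a draw of a standard normal variable, or the computation of the roots
of a real polynomial in one variable. Roots are used only for eigenvalues and
square roots. Rounding to integers is not available.

\begin{theorem}\label{thm:cost}
The integer $\hat n$ can be computed with $p^{O(1)}$ operations.
\end{theorem}

\begin{proof}
There are at most $p^3$ rounds in total. By Lemma~\ref{lem:transversal}, every
system satisfies $\dim U\le\dim\D\le p^4$. It remains to carry out one round with
polynomially many operations in these dimensions.

\emph{The module.} The spaces $\D^c$, $\E$, $\cL(x_0)$ and $K=K(x_0)$ are found
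by solving linear systems. The derivative $\dot\Omega$ of $\Omega(\cdot)$ in a
direction $u$ is the unique element of $\E$ whose selected coordinates vanish and
which satisfies $\dot\Omega x_0=-\Omega(x_0)u$. Then $M(z)u$ is determined by
$\Omega(x_0)M(z)u=-\dot\Omega z$.

\emph{Its simple quotients.} This step is standard (compare~\cite{eberly}).
Compute a basis of the algebra generated by the maps $M(z)$. Its radical $J$ is
the kernel of the trace form. The simple quotients of $V=U/K$ are the simple
summands of $V/JV$. The endomorphism algebra of $V/JV$ is a product of matrix
algebras over $\R$, $\mathbb C$ and $\mathbb H$. Take a random element of it, and
split $V/JV$ by the real irreducible factors of its minimal polynomial. Almost
surely, each piece is simple or has endomorphism algebra $\R^{2\times2}$. The
second case occurs exactly when some traceless endomorphism $\phi$ has
$\tr\phi^2>0$. The two eigenspaces of such a $\phi$ are simple. Isomorphism of
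simple modules is tested by a linear system.

\emph{The blocks.} Conditions~\eqref{eq:pair} and~\eqref{eq:positive} are linear
in $(zz^T,y)$. Given a basis $(z_i)$ of $K$, it therefore suffices to use one
pair for each $z=z_i+z_j$ with $i\le j$, together with a basis of the pairs
$(0,y)$. Positivity of a simple module $E$ thus imposes polynomially many linear
equations on its inner product. By Lemma~\ref{lem:positive}(b), a suitable inner
product exists if and only if the solutions form a line spanned by a definite
form. The space $C_{x_0}(E)$, the two remaining conditions on a block, and the
system $\Sy'$ are then obtained by linear algebra.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Stresses That Are Never Semidefinite}

Let $G=K_{m,m}$, and let $n<m$ satisfy $\binom{n+1}2>2m$. Write $x_a\in\R^n$ for
the rows of a generic $x$. For any stress $W$, the sums of $W_{aa}x_ax_a^T$ over
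the two sides are equal, so $W$ has zero diagonal. Its off-diagonal block is an
arbitrary element of the tensor product of the spaces of linear relations on the
two sides. Hence nonzero stresses exist, and the bound of~\cite{uhler} gives no
information at this $n$.

The kernel $K$ consists of the matrices whose rows, on each side, are a linear
image of the rows of $x$. The module $U/K$ has one simple quotient $\R^n$ for
each side. Choose a nonzero symmetric $g$ with $x_a^Tgx_a=0$ for all $a$. Put
$y_a=gx_a$ on one side and $y_a=-gx_a$ on the other. Then $(0,y)$ is a pair, and
$M_E(y)=\pm g$ violates~\eqref{eq:positive} on both quotients. There is no block,
and the test rejects in its first round, in agreement with~\cite{bs}.

\subsection{Thresholds Not Explained by a Rigid Subgraph}

Let $t\ge2$ and $r=t(t-1)$. Form $G$ from an independent set $T$ of size $t$ and
disjoint cliques $Q_1,\dots,Q_r$ of size $t$, by joining each clique completely
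to $T$. A subgraph that meets two cliques is separated by its vertices in $T$.
Any other subgraph has a vertex of degree at most $t$. Global rigidity in $\R^d$
on at least $d+2$ vertices requires $(d+1)$-connectivity~\cite{hendrickson}. So
the lower bound of~\cite{bdgnst} is at most $t+1$.

In fact $\mlt(G)=2t$. The upper bound follows from the treewidth~\cite{buhl}. For
the lower bound take $n=2t-1$, and choose data whose rows on each $T\cup Q_j$
satisfy a unique linear relation $w_j$. By moving one row in $Q_j$ we can
prescribe the restriction of $w_j$ to $T$. Let these restrictions be the $r$
vectors $e_a\pm e_b$ with $a<b$ in $T$. The off-diagonal parts of the matrices
$w_jw_j^T$ on $T$ then have zero in the interior of their convex hull. This
persists under perturbation, so an open set of data has a stress
$\sum_jc_jw_jw_j^T$ with all $c_j>0$.

Algorithm~\ref{alg:test} detects this open set without visiting it. At a random
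data set, the stresses are combinations of the $w_jw_j^T$, possibly with mixed
signs. The first round finds $r$ blocks, with patterns $C_j=\R^{T\cup Q_j}$. In
the refined system a generic stress has no excess kernel, and the second round
accepts.

\end{document}
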